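\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gradf}{\mathrm{grad}\,f}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short convergence proof for Riemannian adaptive\\ stochastic gradient algorithms on matrix manifolds}
\author{Claude}
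\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive stochastic gradient algorithms take biased steps, because their weights depend on the sample that they rescale. Kasai, Jawanpuria and Mishra controlled this bias for the algorithm RASA on matrix manifolds. They proved a weighted bound on the gradients and deduced the rate $O(\log(T)/\sqrt{T})$, provided that the initial weights are bounded away from zero. We obtain both results, with the same constants, from Taylor's formula and a one-line identity for a product of two expectations. The idea is to write each entry of the stochastic gradient and of the step as nonnegative multiples of one bounded random variable. For the rate, both multipliers can be chosen monotone and bounded, however small the weights are. The proof therefore needs neither a separate analysis of the first iteration nor the lower bound on the initial weights.
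\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems are solved by stochastic gradient methods that divide each entry of the sampled gradient by a weight computed from the gradients seen so far \citep{duchi11,kingma15,reddi18}. The current sample enters its own weight, so the expected step need not be a descent direction. A convergence proof has to show that this bias does little harm over a whole run.

This paper concerns the algorithm RASA of \citet{kasai19}, which works on matrix manifolds and keeps one weight for each row and each column of the Riemannian gradient. Their main result (Theorem~4.4 there) bounds a weighted sum of squared gradient norms. Their Corollary~4.5 turns it into the rate $O(\log(T)/\sqrt{T})$ after $T$ iterations. The analysis uses three auxiliary lemmas and splits off the first iteration. It then estimates three error terms, each by means of an assumed lower bound on the initial weights. The later analysis of \citet{sakai24} has the same plan.

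The special first iteration and the lower bound have a common cause: the bias is measured by the change in the \emph{reciprocals} of the weights, and the weights start at zero. This can be avoided. Write one entry of the stochastic gradient as $g=su$, where $s\in[0,H]$ is the weight and $u$ is the adapted entry, which is bounded by construction. Then, with expectations over the current sample,
\begin{equation}\label{eq:idea}
\EE[g]\,\EE[u]-\frac{(\EE[g])^2}{H}\;=\;\EE[s\,u]\cdot\EE[(1-s/H)\,u].
\end{equation}
If $s$ were known before sampling, the right-hand side would be a nonnegative multiple of $(\EE[u])^2$, and the step would give descent. Replacing $s$ by its previous value costs at most a constant times the increment of $s$. These increments add up to at most $H$.

The contributions are as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We give a self-contained proof of the main theorem of \citet{kasai19}, for arbitrary positive step sizes. It is one substitution in a scalar inequality (Lemma~\ref{lem:product}), followed by summation.
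\item A second substitution gives their convergence rate directly, with their constants.
\item The same proof shows that the rate holds without their hypothesis on the initial weights.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the notation and recall the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} discusses its scope. The complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notions on Riemannian manifolds}

Let $\M$ be a manifold whose points and tangent vectors are represented by $n\times r$ matrices, with the Frobenius inner product as its metric \citep{absil08}. For a quotient such as the Grassmann manifold, $T_x\M$ stands for the horizontal space. We put $d=nr$ and identify $\R^{n\times r}$ with $\R^d$ by stacking columns. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$, and $\Proj_x$ is the orthogonal projection onto $T_x\M$. Products, quotients, powers, maxima and inequalities of vectors are entrywise.

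\subsection*{Riemannian stochastic gradient update}

A retraction is a smooth family of maps $R_x:T_x\M\to\M$ such that the curve $\tau\mapsto R_x(\tau\xi)$ leaves $x$ with velocity $\xi$. To minimize $f:\M\to\R$, Riemannian stochastic gradient descent \citep{bonnabel13} draws an estimate $\bG_t\in T_{x_t}\M$ of $\gradf(x_t)$ and moves to $R_{x_t}(-\alpha_t\bG_t)$. We write $\bg_t$ and $\bar\bg_t$ for $\bG_t$ and $\gradf(x_t)$ viewed as vectors. The symbol $\EE_t$ denotes expectation conditional on everything that precedes the draw of $\bG_t$.

\section{Riemannian adaptive stochastic gradient}\label{sec:alg}

RASA rescales the rows and columns of $\bG_t$ and projects the result before retracting; see Algorithm~\ref{alg:rasa}.

\begin{algorithm}[ht]
\caption{RASA \citep{kasai19}}
\label{alg:rasa}
\begin{algorithmic}[1]
\REQUIRE{$x_1\in\M$, deterministic step sizes $\alpha_t>0$, and $\beta\in(0,1)$.}
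\STATE{Set $\bl_0=\hat\bl_0=\mathbf{0}\in\R^n$ and $\br_0=\hat\br_0=\mathbf{0}\in\R^r$.}
\FOR{$t=1,\ldots,T$}
\STATE{Draw a Riemannian stochastic gradient $\bG_t$ at $x_t$.}
\STATE{$\bl_t=\beta\bl_{t-1}+(1-\beta)\,\mathrm{diag}(\bG_t\bG_t^\top)/r$ and $\hat\bl_t=\max(\hat\bl_{t-1},\bl_t)$.}
\STATE{$\br_t=\beta\br_{t-1}+(1-\beta)\,\mathrm{diag}(\bG_t^\top\bG_t)/n$ and $\hat\br_t=\max(\hat\br_{t-1},\br_t)$.}
\STATE{$x_{t+1}=R_{x_t}\big(-\alpha_t\Proj_{x_t}(\mathrm{Diag}(\hat\bl_t^{-1/4})\,\bG_t\,\mathrm{Diag}(\hat\br_t^{-1/4}))\big)$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\hat\bv_t=\hat\br_t^{1/2}\otimes\hat\bl_t^{1/2}$, the update reads
\begin{equation}\label{eq:update}
x_{t+1}=R_{x_t}(-\alpha_t\Proj_{x_t}\bu_t),\qquad \bu_t=\bg_t/\bs_t,\qquad \bs_t=\sqrt{\hat\bv_t}.
\end{equation}
We call the entries of $\bs_t$ the weights. We allow them to vanish, with the convention $1/0=0$. Steps~4 and~5 give
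\begin{equation}\label{eq:rowcol}
(\hat\bl_t)_i\ge\frac{1-\beta}{r}\sum_{k=1}^r(\bG_t)_{ik}^2,\qquad
(\hat\br_t)_k\ge\frac{1-\beta}{n}\sum_{i=1}^n(\bG_t)_{ik}^2 .
\end{equation}
Thus $\bg_t$ vanishes wherever $\bs_t$ does, and $\bg_t=\bs_t\bu_t$ in all cases. By the arithmetic--geometric mean inequality and (\ref{eq:rowcol}), the adapted gradient is bounded:
\begin{equation}\label{eq:ubound}
\norm{\bu_t}^2\le\frac12\sum_{i,k}\bigg(\frac{(\bG_t)_{ik}^2}{(\hat\bl_t)_i}+\frac{(\bG_t)_{ik}^2}{(\hat\br_t)_k}\bigg)\le\frac{d}{1-\beta}.
\end{equation}

\section{Convergence rate analysis}\label{sec:analysis}

\subsection{Definitions and assumptions}

\begin{Def}[Upper-Hessian bounded]
The function $f$ is upper-Hessian bounded with constant $L>0$ if $\frac{\mathrm{d}^2}{\mathrm{d}\tau^2}f(R_x(\tau\xi))\le L\norm{\xi}^2$ whenever $x\in\M$, $\xi\in T_x\M$ and $\tau\ge0$.
\end{Def}

\begin{assumption}\label{ass:main}
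The objective and the stochastic gradients satisfy the following.

(A1) $f$ is continuously differentiable, and $\Delta=\EE f(x_1)-\inf f$ is finite.

(A2) $\EE_t\bg_t=\bar\bg_t$ and $\norm{\bg_t}\le H$ for all $t$, where $H>0$ is a constant.

(A3) $f$ is upper-Hessian bounded with constant $L$.
\end{assumption}

These are the assumptions of \citet{kasai19}, with the unbiasedness used in their proofs made explicit. By (A2), each entry of $\hat\bl_t$ and $\hat\br_t$ is a running maximum of weighted averages of numbers in $[0,H^2]$. Hence
\begin{equation}\label{eq:monotone}
0\le\bs_0\le\bs_1\le\bs_2\le\cdots\le H .
\end{equation}

The geometry enters only through the usual descent inequality, which we sum once and for all.

\begin{Lem}\label{lem:descent}
Under Assumption~\ref{ass:main},
\[
\sum_{t=1}^T\alpha_t\,\EE\langle\bar\bg_t,\bu_t\rangle\le\Delta+\frac L2\sum_{t=1}^T\alpha_t^2\,\EE\norm{\bu_t}^2 .
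\]
\end{Lem}

\subsection{Convergence analysis of Algorithm~\ref{alg:rasa}}

It remains to bound $\EE_t\langle\bar\bg_t,\bu_t\rangle=\langle\EE_t\bg_t,\EE_t\bu_t\rangle$ from below. In each coordinate this is a product of two expectations.

\begin{Lem}\label{lem:product}
Let $z,A,B$ be real random variables with $|z|\le1$, $|A|\le H$ and $Bz$ integrable. For all constants $a,b\ge0$,
\[
\EE[Az]\,\EE[Bz]\ \ge\ ab\,(\EE z)^2-H\,\EE|B-b|-b\,\EE|A-a| .
\]
\end{Lem}

We use the lemma with $\EE_t$ in place of $\EE$, so that $a$ and $b$ may depend on the past. Its first consequence is the main theorem.

\begin{Thm}[Theorem~4.4 of \citealp{kasai19}]\label{thm:main}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:rasa} satisfies, for every $T\ge2$,
\[
\EE\Bigg[\sum_{t=2}^T\alpha_{t-1}\bigg\langle\bar\bg_t,\frac{\bar\bg_t}{\sqrt{\hat\bv_{t-1}}}\bigg\rangle\Bigg]
\le
\EE\Bigg[\frac L2\sum_{t=1}^T\norm{\frac{\alpha_t\bg_t}{\sqrt{\hat\bv_t}}}^2
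+H^2\sum_{t=2}^T\norm{\frac{\alpha_t}{\sqrt{\hat\bv_t}}-\frac{\alpha_{t-1}}{\sqrt{\hat\bv_{t-1}}}}_1\Bigg]+C,
\]
where $C=\Delta-\alpha_1\EE\langle\bar\bg_1,\bu_1\rangle$ is finite and does not depend on $T$.
\end{Thm}

\noindent{\bf Proof sketch:} In each coordinate, apply Lemma~\ref{lem:product} with $A=a=H$, so that $Az$ is the stochastic gradient and $Bz$ is the step. Then sum and use Lemma~\ref{lem:descent}. Appendix~\ref{app:thm} has the details.

\medskip
For the rate we let $A$ vary as well. The choice is that of (\ref{eq:idea}), with $u$ rescaled so as to use both of the bounds $|g|\le H$ and $|u|\le H/c$.

\begin{Cor}[Convergence rate of Algorithm~\ref{alg:rasa}]\label{cor:rate}
Let Assumption~\ref{ass:main} hold and let $\alpha_t=1/\sqrt t$. Let $c\in(0,H]$ be any constant such that $\norm{\bu_t}\le H/c$ for all $t$; by (\ref{eq:ubound}), the value $c=H\sqrt{(1-\beta)/d}$ is always allowed. Then, for every $T\ge2$,
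\[
\min_{2\le t\le T}\EE\norm{\gradf(x_t)}^2\le\frac{Q_1+Q_2\log T}{\sqrt{T-1}},
\qquad Q_2=\frac{LH^3}{2c^2},\quad Q_1=Q_2+\frac{2dH^3}{c}+H\Delta .
\]
\end{Cor}

\noindent{\bf Remark 1:} Corollary~4.5 of \citet{kasai19} assumes that $\bs_1\ge c$ for a constant $c>0$. By (\ref{eq:monotone}), such a $c$ satisfies $c\le H$ and $\norm{\bu_t}\le H/c$, so their statement is included, with the same $Q_1$ and $Q_2$. Their hypothesis fails if a row or column of $\bG_1$ vanishes with positive probability. When it holds, the weight at the row and column of $\bG_1$ of smallest norm shows that $c\le H\sqrt{(1-\beta)/d}$. The unconditional value of $c$ is therefore at least as good as any value that the hypothesis supplies.

\medskip
\noindent{\bf Remark 2:} \citet{kasai19} call $d$ the dimension of the manifold. In their proof, however, $d$ counts all the entries of $\hat\bv_t$, so the bound established there has $d=nr$, as here. Appendix~\ref{app:dimension} shows that, under their hypothesis, the factor $d$ in $Q_1$ can be lowered to $\sqrt{nr}$. It can thus be replaced by $\dim\M$ whenever $\dim\M\ge\sqrt{nr}$.

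\section{Related works}\label{sec:related}

The closest proof is the original one of \citet{kasai19}, which builds on the Euclidean analyses of \citet{chen19} and \citet{zhou24}. Comparing a weight with its previous value and telescoping the differences is the method of these papers. The monotonicity behind it comes from the running maximum of \citet{reddi18}. Lemma~\ref{lem:descent} is the standard descent inequality along a retraction \citep{boumal19}, with the projection removed as in \citet{kasai19}.

The case $A=a$ of Lemma~\ref{lem:product} is exactly that comparison with the previous weight. Our proof of Theorem~\ref{thm:main} is thus a reduced form of the original argument, without the projection-matrix lemma and the case split. The new step is to let $A$ vary. It gives the rate without passing through the theorem. The variation of $\alpha_t/\bs_t$, the estimate of the first iteration and the lower bound on the weights then all drop out. We are not aware of an earlier use of this step.

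\citet[Theorem~3.4]{sakai24} treat general monotone diagonal weights on embedded submanifolds and also quantify the effect of the batch size, which we do not. Their proof handles the first iteration separately, assumes that the weights are bounded both above and away from zero, and telescopes their reciprocals.

In the Euclidean setting, \citet[Theorem~4]{alacaoglu20} simplify the treatment of momentum in AMSGrad. They use the self-normalization of the step, as we do in (\ref{eq:ubound}), and only one term of their bound still contains the reciprocals of the initial weights. The simple proof of \citet{defossez22} for Adam and AdaGrad follows \citet{ward19}. It introduces a surrogate weight, applies Young's inequality twice, and sums the errors with a logarithmic lemma. This loses a factor of two in the descent term and leaves a logarithmic dependence on the stabilizer $\epsilon$. \citet{wang23} telescope an auxiliary function for AdaGrad, and \citet{gratton26} analyze additively accumulated preconditioners through trace inequalities. These two works allow unbounded gradients and start from positive weights. Adam with $\epsilon=0$ is studied, under different assumptions, by \citet{zhang26}.

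\section{Discussion and conclusion}\label{sec:conclusion}

The main theorem and the rate for RASA are two substitutions in one scalar inequality. The proof of the theorem uses no property of the nonnegative weights except that $\bu_t$ is bounded, which makes the expectations well defined. The proof of the rate uses, in addition, only (\ref{eq:monotone}) and the relation $\bg_t=\bs_t\bu_t$.

Both proofs therefore cover the more general weights $\bs_t=\hat\br_t^{1/q}\otimes\hat\bl_t^{1/p}$ of \citet{kasai19}, where $p,q>0$ and $1/p+1/q=1/2$. One takes the means in (\ref{eq:ubound}) with coefficients $2/p$ and $2/q$. They also cover a stabilizer $\epsilon$ added to $\hat\bl_t$ and $\hat\br_t$, with $\sqrt{H^2+\epsilon}$ in place of $H$ in Corollary~\ref{cor:rate}. The resulting bound stays finite as $\epsilon\to0$.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

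\section{Proofs}\label{app:proofs}

Below, $g_t,\bar g_t,s_t,u_t$ denote the entries of $\bg_t,\bar\bg_t,\bs_t,\bu_t$ in one fixed coordinate. The vectors $\bar\bg_t$ and $\bu_t$ are bounded, by $\norm{\bar\bg_t}\le\EE_t\norm{\bg_t}\le H$ and (\ref{eq:ubound}).

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Taylor's formula for $\tau\mapsto f(R_x(\tau\xi))$ and (A3) give $f(R_x(\xi))\le f(x)+\langle\gradf(x),\xi\rangle+\frac L2\norm{\xi}^2$. Take $x=x_t$ and $\xi=-\alpha_t\Proj_{x_t}\bu_t$. The projection preserves inner products with the tangent vector $\bar\bg_t$ and does not increase norms, so
\[
\alpha_t\langle\bar\bg_t,\bu_t\rangle\le f(x_t)-f(x_{t+1})+\frac L2\alpha_t^2\norm{\bu_t}^2 .
\]
Sum over $t$, use $f(x_{T+1})\ge\inf f$, and take expectations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}

\begin{proof}
Use $|z|\le1$ and $|Az|\le H$ in the identity
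\[
\EE[Az]\,\EE[Bz]-ab\,(\EE z)^2=\EE[Az]\,\EE[(B-b)z]+b\,\EE[z]\,\EE[(A-a)z].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Let $w_t=\alpha_t/s_t$. For $t\ge2$, Lemma~\ref{lem:product} with $z=g_t/H$, $A=a=H$, $B=Hw_t$ and $b=Hw_{t-1}$ gives
\[
w_{t-1}\bar g_t^2\le\alpha_t\,\bar g_t\,\EE_tu_t+H^2\,\EE_t|w_t-w_{t-1}| .
\]
Each term is bounded or nonnegative, so we may take expectations. Sum over the coordinates and over $t=2,\ldots,T$. By Lemma~\ref{lem:descent}, the first terms on the right add up to at most $C+\frac L2\sum_{t=1}^T\EE\norm{\alpha_t\bu_t}^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Put $m_t=\max(s_t,c)$ and
\[
z_t=\frac{m_tu_t}{H},\qquad A_t=\frac{Hs_t}{m_t},\qquad B_t=\frac{H-s_t}{m_t}.
\]
Then $A_tz_t=g_t$, $B_tz_t=u_t-g_t/H$ and $|z_t|=\max(|g_t|,c|u_t|)/H\le1$. By (\ref{eq:monotone}), the sequence $(A_t)_{t\ge0}$ is nondecreasing in $[0,H]$, and $(B_t)_{t\ge0}$ is nonincreasing in $[0,H/c]$. For $t\ge1$, apply Lemma~\ref{lem:product} to $z_t,A_t,B_t$ with $a=A_{t-1}$ and $b=B_{t-1}$, and discard the square:
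\[
\frac{\bar g_t^2}{H}-\bar g_t\,\EE_tu_t\le H\,\EE_t[B_{t-1}-B_t]+\frac Hc\,\EE_t[A_t-A_{t-1}] .
\]
The right-hand side is nonnegative and its expectation telescopes. Since $0<\alpha_t\le1$,
\begin{equation}\label{eq:coordinate}
\sum_{t=1}^T\alpha_t\,\EE\bigg[\frac{\bar g_t^2}{H}-\bar g_tu_t\bigg]\le\frac{2H^2}{c}.
\end{equation}
Sum over the $d$ coordinates and use Lemma~\ref{lem:descent} with $\norm{\bu_t}\le H/c$:
\[
\sum_{t=1}^T\frac{\EE\norm{\bar\bg_t}^2}{\sqrt t}\le\frac{2dH^3}{c}+H\Delta+\frac{LH^3}{2c^2}\sum_{t=1}^T\frac1t\le Q_1+Q_2\log T .
\]
For $T\ge4$ the claim follows, because convexity gives $\sum_{t=2}^Tt^{-1/2}\ge(T-1)/\sqrt{1+T/2}\ge\sqrt{T-1}$. For $T=2,3$ it is immediate from $\norm{\bar\bg_2}^2\le H^2\le Q_1/2$.
\end{proof}

\subsection{The refinement in Remark 2}\label{app:dimension}

This part is not needed for the results above. The entries of $\hat\bl_t$ and $\hat\br_t$ are in fact at most $H^2/r$ and $H^2/n$, so $d^{1/4}s_t\le H$. Also, (\ref{eq:rowcol}) gives $d^{-1/4}|u_t|\le1/\sqrt{1-\beta}$. The derivation of (\ref{eq:coordinate}) therefore applies to $d^{1/4}s_t$ and $d^{-1/4}u_t$, with $H\sqrt{1-\beta}$ in place of $c$. Summing over the coordinates and using Lemma~\ref{lem:descent}, we obtain
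\[
\sum_{t=1}^T\frac{\EE\norm{\bar\bg_t}^2}{\sqrt t}\le\frac{2dH^2}{\sqrt{1-\beta}}+d^{-1/4}\big(H\Delta+Q_2(1+\log T)\big).
\]
If $c\le H\sqrt{(1-\beta)/d}$, as in Remark~1, the first term is at most $2\sqrt d\,H^3/c$. The last two sentences of the preceding proof then give Corollary~\ref{cor:rate} with $\sqrt d$ in place of $d$ in $Q_1$.

\end{document}
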